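\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\B}{\mathcal B}
\newcommand{\front}{\mathfrak b}

\title{Straight to the Frontier: A Short Proof of the Price of\\
Local Updates in Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated methods that take local steps gain conditioning and lose accuracy.
Wang (2026) determined this trade-off exactly for quadratic clients with
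curvature in $[\mu,L]$: among shared positive spectral filters with surrogate
condition number at most $\chi\in[1,L/\mu]$, the least worst-case bias per unit
heterogeneity is $(L-\mu\chi)/(2\mu L\sqrt\chi)$. The original proof converts
the matrix problem into a moment problem over probability measures and then
solves that problem. We give a proof of the full theorem that needs neither
stage. For the upper bound, we subtract a multiple of the identity from each
client's resolvent and take squared norms in the fixed-point equation. For the
lower bound, one pair of scalar clients works against every admissible filter.
The same computation shows that finitely many local gradient steps attain the
frontier, and it gives the sharp proximal bound for smooth strongly convex
clients without using second derivatives.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A server that averages locally trained models need not converge to the
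minimizer of the average loss. On quadratic objectives, FedAvg
\citep{mcmahan2017} and FedProx \citep{li2020} minimize a surrogate, which can
be better conditioned than the true objective but has a displaced minimizer
\citep{charles2021}. Both effects are governed by a scalar function $q$, the
\emph{filter}: a client with objective $f_i$ and Hessian $H_i$ sends
$q(H_i)\nabla f_i(x)$ in place of its gradient.

\citet{wang2026} found how much displacement a given conditioning must cost.
Suppose that all client curvatures lie in $[\mu,L]$. Write $\chi(q)$ for the
worst-case condition number of the surrogate, and $\B(q)$ for the worst-case
displacement when the client gradients at the optimum have root-mean-square
norm at most one. The main theorem of that paper is
\begin{equation}
 \min_{q:\,\chi(q)\leq\chi}\B(q)=\front(\chi):=\frac{L-\mu\chi}{2\mu L\sqrt\chi},
 \qquad 1\leq\chi\leq L/\mu,
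 \label{eq:frontier}
\end{equation}
with the minimum attained by a proximal filter when $\chi<L/\mu$. The difficult
half is the upper bound, which must hold with the exact constant in every
dimension and for Hessians that do not commute.

We obtain this upper bound from a single norm inequality. Place the global
minimizer at the origin, let $g_i$ be the client gradients there, and let $\E$
average over clients. The proximal fixed point satisfies
\[
 x=\E\bigl[(H_i+\lambda I)^{-1}(\lambda x-g_i)\bigr].
\]
Each resolvent is close to the same multiple of the identity, namely the
midpoint of its possible eigenvalues. We move that multiple to the left side
and take squared norms. The cross term between $x$ and $g_i$ averages to zero,
and what remains is the sharp bound.

\paragraph{Contributions.}
The theorem is Wang's, and our contribution is a simpler proof. First, we prove
the proximal upper bound by the computation just described
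(Section~\ref{sec:centering}). Second, we complete the proof of
\eqref{eq:frontier} by evaluating all admissible filters on one fixed
population (Section~\ref{sec:minimax}). These two steps use no outside result
beyond the spectral theorem and convexity of the squared norm. Third, we reuse
the computation for finite local steps (Section~\ref{sec:local}) and for
nonquadratic objectives (Section~\ref{sec:nonquadratic}). The proof of
\eqref{eq:frontier} does not depend on this third part.

\subsection{Related work}
The only earlier proof of \eqref{eq:frontier} that we know is that of
\citet[Theorem~5]{wang2026}. It has two stages. A scalar reduction (Theorem~2
there) uses a dual formula for the norm of the bias, a covariance estimate, and
the spectral measures of the Hessians to identify $\B(q)^2$ with the largest
value of a ratio of moments over all probability measures on $[\mu,L]$. An
endpoint lemma (Lemma~4 there) then bounds this ratio with the variance
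inequality of \citet{bhatia2000} and optimizes over a mixing weight. We use
neither result. We do take from that paper the model, the optimal filter, the
two-client equality example, and the chord condition for local steps.

The displacement of federated fixed points was studied well before its exact
worst case was known. \citet{pathak2020} characterize the fixed points of local
gradient and proximal averaging, and \citet{malinovsky2020} bound their distance
from the solution for contractive local operators. \citet{charles2021} develop
the surrogate description and bound the displacement when the client minimizers,
rather than the client gradients, are bounded.

Centering an operator at the midpoint of its spectrum is a classical device. It
underlies the step size $2/(\mu+L)$ for gradient descent. In control theory it
is the loop transformation that turns a sector condition into a gain bound
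\citep{zames1966}, which \citet{hu2017} apply to first-order methods. Our
observation is that, applied to the proximal fixed-point equation, this device
loses nothing in the worst case.

\section{Client populations, filters, and worst-case criteria}
\label{sec:setup}
We work in the model of \citet{wang2026} with no added assumptions. Fix
$0<\mu<L$ and put $\kappa=L/\mu$. We write $\norm\cdot$ for the Euclidean norm
and for the operator norm that it induces.

\subsection{Populations and heterogeneity}
A \emph{population} is a finite family of quadratic objectives $f_i$ on some
$\R^d$, with Hessians $\mu I\preceq H_i\preceq LI$ and positive weights $p_i$
that sum to one. We abbreviate the finite sum $\sum_ip_iZ_i$ to $\E Z_i$.
Translating the variable does not affect any distance below, so we assume that
the minimizer of $\E f_i$ is $x_*=0$. With $g_i=\nabla f_i(0)$, we then have
\begin{equation}
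 \nabla f_i(x)=H_ix+g_i,\qquad \E g_i=0,\qquad \zeta_*^2:=\E\norm{g_i}^2.
 \label{eq:population}
\end{equation}
The number $\zeta_*$ is the \emph{heterogeneity} of the population.

\subsection{Filters, bias, and conditioning}
A \emph{filter} is a continuous function $q:[\mu,L]\to(0,\infty)$. It acts on
symmetric matrices through their eigenvalues. Put $r(h)=hq(h)$ and
$Q_i=q(H_i)$. The \emph{fixed point} $x_q$ is the point where the averaged
message $\E[Q_i\nabla f_i(x)]$ vanishes, that is,
\begin{equation}
 \E\bigl[r(H_i)x_q+Q_ig_i\bigr]=0.
 \label{eq:fixed}
\end{equation}
It exists and is unique because $\E\,r(H_i)$ is positive definite. Since
$x_*=0$, the bias is $\norm{x_q}$.

\begin{definition}[Worst-case bias and conditioning]
For a filter $q$, set
\[
 \B(q)=\sup_{\zeta_*\leq1}\norm{x_q},\qquad
 \chi(q)=\frac{\max_{[\mu,L]}r}{\min_{[\mu,L]}r}.
\]
The supremum is over all populations with $\zeta_*\leq1$, whatever their
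dimension, size, and weights.
\end{definition}

\section{Bounding proximal bias by centering}
\label{sec:centering}
An exact proximal solve with penalty $\lambda\geq0$ corresponds to the filter
$q_\lambda(h)=1/(h+\lambda)$. The following lemma contains all the matrix
analysis in the proof of the frontier. It bounds each client's matrix
separately, so the question of commutativity never arises.

\begin{lemma}[Proximal bias]
\label{lem:prox}
Let $q=q_\lambda$ with $\lambda\geq0$. Every population satisfies
\begin{equation}
 \norm{x_q}\leq\frac{q(\mu)-q(L)}{2\sqrt{r(\mu)r(L)}}\;\zeta_*.
 \label{eq:bound}
\end{equation}
\end{lemma}

\begin{proof}
Write $x=x_q$, and define $c$ and $\rho$ by $q(\mu)=c+\rho$ and $q(L)=c-\rho$.
The eigenvalues of $Q_i$ lie between these two values, so
$\norm{Q_i-cI}\leq\rho$. Since $r=1-\lambda q$, equation \eqref{eq:fixed} reads
$x=\E[Q_i(\lambda x-g_i)]$. Subtract $\lambda cx=\E[c(\lambda x-g_i)]$ to get
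\begin{equation}
 (1-\lambda c)\,x=\E\bigl[(Q_i-cI)(\lambda x-g_i)\bigr].
 \label{eq:centered}
\end{equation}
By convexity of the squared norm and $\E g_i=0$,
\begin{equation}
 (1-\lambda c)^2\norm x^2\leq\rho^2\,\E\norm{\lambda x-g_i}^2
 =\lambda^2\rho^2\norm x^2+\rho^2\zeta_*^2.
 \label{eq:squared}
\end{equation}
Finally,
$(1-\lambda c)^2-\lambda^2\rho^2=(1-\lambda q(\mu))(1-\lambda q(L))=r(\mu)r(L)$.
Hence $r(\mu)r(L)\norm x^2\leq\rho^2\zeta_*^2$, which is \eqref{eq:bound}.
\end{proof}

The constant in \eqref{eq:bound} is already the frontier. For any filter with
$r(L)=\chi\,r(\mu)$, substituting $q(h)=r(h)/h$ gives
\begin{equation}
 \frac{q(\mu)-q(L)}{2\sqrt{r(\mu)r(L)}}
 =\frac{1/\mu-\chi/L}{2\sqrt\chi}=\front(\chi).
 \label{eq:constant}
\end{equation}

\section{The frontier and its attainment by local methods}
\label{sec:frontier}
It remains to choose $\lambda$ and to show that no other filter does better.
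After proving the theorem, we adapt Lemma~\ref{lem:prox} to clients that take
finitely many gradient steps.

\subsection{The minimax theorem}
\label{sec:minimax}
The lower bound needs no optimization over populations. Up to a sign, we use
the two clients with which \citet{wang2026} exhibits equality for an optimal
filter, and we observe that they are at least as hard for every other
admissible filter.

\begin{theorem}[Minimax frontier; Wang, 2026]
\label{thm:frontier}
Let $\chi\in[1,\kappa]$. The infimum of $\B(q)$ over all filters with
$\chi(q)\leq\chi$ equals $\front(\chi)$. If $\chi<\kappa$, it is attained by
$q_\lambda$ with
\[
 \lambda=\frac{\mu L(\chi-1)}{L-\mu\chi}.
\]
If $\chi=\kappa$, it is zero and is attained by every constant filter.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\chi<\kappa$ and $q=q_\lambda$. The function
$r(h)=h/(h+\lambda)$ is nondecreasing, and the stated $\lambda\geq0$ solves
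$L(\mu+\lambda)=\chi\mu(L+\lambda)$. Thus $\chi(q)=r(L)/r(\mu)=\chi$, and
\eqref{eq:bound} and \eqref{eq:constant} give $\B(q)\leq\front(\chi)$. If $q$ is
constant, then $\chi(q)=\kappa$ and $\E[Q_ig_i]=0$, so
$\B(q)=0=\front(\kappa)$.

\emph{Lower bound.} Take two clients in dimension one, with
\begin{equation}
 (p_1,H_1,g_1)=\Bigl(\frac{\chi}{1+\chi},\ \mu,\ -\frac1{\sqrt\chi}\Bigr),\qquad
 (p_2,H_2,g_2)=\Bigl(\frac1{1+\chi},\ L,\ \sqrt\chi\Bigr).
 \label{eq:pair}
\end{equation}
They have $\E g_i=0$ and $\zeta_*=1$. If $\chi(q)\leq\chi$, then
$t=r(L)/r(\mu)$ satisfies $0<t\leq\chi\leq L/\mu$. Solving \eqref{eq:fixed}
gives
\[
 x_q=\frac{\sqrt\chi\,(q(\mu)-q(L))}{\chi\,r(\mu)+r(L)}
 =\frac{\sqrt\chi\,(1/\mu-t/L)}{\chi+t}
 \geq\frac{\sqrt\chi\,(1/\mu-\chi/L)}{2\chi}=\front(\chi).\qedhere
\]
\end{proof}

The population \eqref{eq:pair} does not depend on the filter. The value of the
problem therefore stays the same if the admissible filter may be chosen after
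the population is revealed.

\subsection{Finite local steps}
\label{sec:local}
The centering argument survives when the identity $r=1-\lambda q$ is weakened to
an inequality. The hypothesis below is the chord condition of
\citet[Lemma~4]{wang2026}. The only new step in the proof is an inner product
with the fixed point.

\begin{lemma}[Filters above their chord]
\label{lem:chord}
Suppose that $q(L)\leq q(h)\leq q(\mu)$ on $[\mu,L]$. Suppose also that
$r(h)\geq a-bq(h)$ on $[\mu,L]$ for some $a,b\in\R$, with equality at $\mu$ and
at $L$. Then \eqref{eq:bound} holds for every population.
\end{lemma}

\begin{proof}
Define $x,c,\rho$ as in Lemma~\ref{lem:prox}, and assume $x\neq0$. Take the
inner product of \eqref{eq:fixed} with $x$ and use $r(H_i)\succeq aI-bQ_i$. This
gives $a\norm x^2\leq x^\top\E[Q_i(bx-g_i)]$. After subtracting $bc\norm x^2$,
we obtain
\[
 (a-bc)\norm x^2\leq x^\top\E\bigl[(Q_i-cI)(bx-g_i)\bigr]
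 \leq\rho\norm x\sqrt{b^2\norm x^2+\zeta_*^2}.
\]
The coefficient $a-bc=(r(\mu)+r(L))/2$ is positive, so we may divide by
$\norm x$ and square. The identity $(a-bc)^2-b^2\rho^2=r(\mu)r(L)$ finishes the
proof.
\end{proof}

Local gradient descent meets this hypothesis because $r$ is a concave function
of $q$. \citet[Corollary~6]{wang2026} checks the concavity by differentiating
twice. A substitution makes it visible without derivatives.

\begin{corollary}[Local gradient steps; Wang, 2026]
\label{cor:local}
Let $K\geq1$, $\lambda\geq0$, and $0<\eta\leq1/(L+\lambda)$. Suppose that client
$i$ sends $x-y_K$, where $y_0=x$ and
\[
 y_{k+1}=y_k-\eta\bigl(\nabla f_i(y_k)+\lambda(y_k-x)\bigr).
\]
This message is given by a filter $q$ with
$\chi(q)=r(L)/r(\mu)\in[1,\kappa]$ and $\B(q)=\front(\chi(q))$.
\end{corollary}

\begin{proof}
The recurrence says that
$x-y_{k+1}=(I-\eta(H_i+\lambda I))(x-y_k)+\eta\nabla f_i(x)$. Put
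$s=(1-\eta(h+\lambda))^K$. Its base lies in $[0,1)$, so $s$ decreases strictly
with $h$. Summing the geometric series gives $x-y_K=q(H_i)\nabla f_i(x)$ with
\[
 q(h)=\frac{1-s}{h+\lambda}=\eta\Bigl(1+\sum_{j=1}^{K-1}s^{j/K}\Bigr).
\]
Thus $q$ is positive and nonincreasing in $h$, while
$r=(1-s)\,h/(h+\lambda)$ is increasing. It follows that
$\chi(q)=r(L)/r(\mu)\in[1,\kappa]$.

If $K=1$, the filter is constant and Theorem~\ref{thm:frontier} applies. If
$K\geq2$, then $q$ is a strictly increasing concave function of $s$, so $s$ is a
convex function of $q$. Hence $r=1-s-\lambda q$ is concave in $q$ and lies above
its chord on $[q(L),q(\mu)]$. Lemma~\ref{lem:chord} and \eqref{eq:constant} give
$\B(q)\leq\front(\chi(q))$, and Theorem~\ref{thm:frontier} gives the reverse
inequality.
\end{proof}

\section{The same computation beyond quadratics}
\label{sec:nonquadratic}
Inequality \eqref{eq:squared} needs only one norm bound per client, and that
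bound does not require a linear gradient. We therefore recover the sharp bias
bound of \citet[Theorem~7]{wang2026}, which is stated there for twice
continuously differentiable objectives.

We use one textbook inequality \citep[Theorem~2.1.12]{nesterov2004}. If
$f:\R^d\to\R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and
$w=\nabla f(y)-\nabla f(0)$, then
$(\mu+L)\,w^\top y\geq\mu L\norm y^2+\norm w^2$. Equivalently,
\begin{equation}
 (w-\mu y)^\top(Ly-w)\geq0.
 \label{eq:sector}
\end{equation}

\begin{proposition}[Nonquadratic proximal bias]
\label{prop:nonlinear}
Let each $f_i:\R^d\to\R$ be $\mu$-strongly convex with $L$-Lipschitz gradient.
Let $x_*$ minimize $\E f_i$, and put $\zeta_*^2=\E\norm{\nabla f_i(x_*)}^2$.
Suppose that $\lambda\geq0$ and $x=\E y_i$, where
$y_i=\argmin_y\{f_i(y)+\frac\lambda2\norm{y-x}^2\}$. Then
\[
 \norm{x-x_*}\leq\frac{L-\mu}{2\sqrt{\mu L(\mu+\lambda)(L+\lambda)}}\;\zeta_*.
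\]
\end{proposition}

\begin{proof}
Translate so that $x_*=0$, put $g_i=\nabla f_i(0)$ and $z_i=\lambda x-g_i$, and
take $c,\rho$ from Lemma~\ref{lem:prox}. Optimality of $y_i$ means that
$\nabla f_i(y_i)-g_i=z_i-\lambda y_i$. Insert this into \eqref{eq:sector} and
divide by $(\mu+\lambda)(L+\lambda)$ to get
\[
 0\leq\bigl((c+\rho)z_i-y_i\bigr)^\top\bigl(y_i-(c-\rho)z_i\bigr)
 =\rho^2\norm{z_i}^2-\norm{y_i-cz_i}^2.
\]
Since $(1-\lambda c)x=\E[y_i-cz_i]$, inequality \eqref{eq:squared} holds again.
Hence $\norm x$ is at most the right side of \eqref{eq:bound} for
$q=q_\lambda$, which is the stated bound.
\end{proof}

\section{The equality case and limitations}
\label{sec:discussion}
An operator-norm estimate usually loses a constant factor. We explain why this
one does not, and then record what the short proof leaves out.

\subsection{Why centering is sharp}
Both estimates behind \eqref{eq:squared} are equalities for the population
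\eqref{eq:pair}. Take $\chi<\kappa$ and the optimal $\lambda$. Then
$x=\front(\chi)$ and $\lambda x=(\chi-1)/(2\sqrt\chi)$, so
\[
 \lambda x-g_1=\frac{\chi+1}{2\sqrt\chi}=-(\lambda x-g_2),\qquad
 Q_1-c=\rho=-(Q_2-c).
\]
Each centered resolvent has norm exactly $\rho$. The two sign changes cancel, so
both clients contribute the same value to the average in \eqref{eq:centered},
and convexity loses nothing either.

\subsection{Scope and limitations}
The short proof gives the whole frontier theorem, but it does not evaluate
$\B(q)$ for an arbitrary filter. The scalar reduction of \citet{wang2026} does,
and the optimal-design theory developed there shows that three scalar clients
always suffice. We do not reprove these general results or that paper's
certificate for inexact solves. The model also keeps its original restrictions:
all clients participate, they share one fixed filter, and local computation is
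not charged.

\paragraph{Conclusion.}
The bias--conditioning frontier follows from squaring one centered fixed-point
equation and solving one scalar linear equation. Its square root comes from a
difference of two squares, and the same difference governs finite local steps
and nonquadratic proximal updates.

\end{document}
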